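# From Memorizing to Rereading: One More Epoch Can Be Worth Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Zhang, Lin and Zhang showed that a small transformer needs exponentially many examples to learn parity without chain-of-thought (CoT). Their bound is the same for every constant number of passes, although in their experiments repeated data succeeds where fresh data fails. We prove that a single extra pass can make an exponential difference. For every $q$ and every small $\alpha>0$, some task is learned in $q+1$ passes with $M$ bits of memory and $O(M)$ examples, while every $q$-pass learner with $M^{2-\alpha}$ bits needs $2^{M^{\Omega(1)}}$ examples. For $q=1$ the task is a parity problem.

The proof rests on a new one-pass memory lower bound, which can be almost the square of the best bound given by the extractor method. It also shows that the one-pass memory threshold for $k$-sparse parity on $n$ bits is $\Theta(nk\log(n/k))$, where only $\Omega(nk)$ was known. For a broad family of rules beyond parity, it shows that one pass without CoT needs memory proportional to the context length times the description length of the rule.

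## 1 Introduction

Wen et al. [1] explain the benefit of CoT through sample efficiency. With CoT, a one-layer transformer learns the parity of $k$ secret bits among $n$ from $\tilde O(n)$ examples. Without CoT, training with $o(nk)$ bits of memory and a constant number of passes needs $2^{\Omega(k)}$ examples.

Their work leaves two questions.

The first concerns repetition. In their experiments, many epochs on a small dataset learn parity without CoT, while the same number of steps on a larger dataset does not. Their lower bound comes from the extractor method [4, 6], which does not distinguish one pass from two. For dense parity that is the truth: $q$ passes need $\Theta(n+n^2/q)$ bits [7], so one more pass saves at most a constant factor. Can rereading an example ever be far more valuable than reading a new one?

The second concerns scope. Their bound covers only parity, and only models with fewer than $nk$ bits. How large must a model really be to learn without CoT, and for which functions?

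Both answers come from one fact. On suitable tasks, a one-pass learner has to store as many bits as an entire minimal training set contains, including its irrelevant tokens. CoT removes this need, and so can a second look at the data. Our contributions are the following.

1. **A memory bound beyond extractors.** We multiply two separate quantities: the bits needed to summarize an example and the bits needed to predict a label (Theorem 1). This determines the one-pass tradeoff for sparse parity (Theorem 2) and extends the lower bound to general rules with dense dependence (Theorem 3).
2. **The saving due to CoT.** On a simple token-level task, CoT reduces the memory needed in one pass by a factor of order the context length (Corollary 1 and Proposition 1).
3. **A strict hierarchy of epochs.** Two passes can be exponentially more sample-efficient than one, even when the one-pass learner has almost quadratically more memory (Theorem 4). The same holds between $q+1$ and $q$ passes for every $q$ (Theorem 5).

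The lower bounds are unconditional and hold for every training algorithm. The upper bounds are explicit streaming algorithms, and we do not claim that SGD finds them.

## 2 Motivating Example: Parity with a Lookup Table

We add a vocabulary to the parity problem. Each of $h$ words has a hidden bit $\tau[i]$. An input consists of $n$ bits $b$ and a set $I$ of $k$ words. For a secret set $\mathcal S$ of $k$ positions, the answer is
$$
\bigoplus_{j\in\mathcal S} b[j]\ \oplus\ \bigoplus_{i\in I}\tau[i].
$$
With $\mathcal S=\{1,4\}$ and $\tau=(1,0,1,1)$, one example is
$$
\underbrace{0,1,0,1,0}_{b},\ \underbrace{\{2,3\}}_{I},\ \underbrace{0,1,1}_{\text{CoT}},\ \underbrace{0}_{\text{answer}} .
$$
For $h=n$ our results give the following comparison.

| Supervision | Passes | Memory in bits | Examples |
|---|---|---|---|
| Answer only | 1 | up to $n^2/2^{11}$ | $2^{\Omega(k)}$ are necessary |
| CoT | 1 | $O(n+k\log n)$ | $O(n\log n)$ suffice |
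| Answer only | 2 | $O(nk\log n)$ | $O(n)$ suffice |

The two-pass learner is simple. In the first pass it records only the short sets $I$ and finds groups of examples whose table entries cancel. In the second pass it adds up the long parts $b$ within each group, which leaves an ordinary sparse parity problem.

A one-pass learner discovers the groups only after the long parts have gone by. We prove that it cannot do substantially better than to store them.

## 3 Theoretical Analysis

### 3.1 Notations and Definitions

Logarithms are to base 2, and $H=\log\binom nk$. We identify a bit $y$ with the sign $(-1)^y$ when convenient. All input sets and secret sets are finite.

**Definition 1 (Learner).** A $q$-pass learner with $M$ bits reads a list of $T$ independent labelled examples $q$ times, in the same order. Between reads it is in one of $2^M$ states. Its next state is an arbitrary function of the step number, the current state and the current example. Its prediction on a fresh input is a function of that input and the final state. These functions may depend on random coins, which cost no memory.

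*Accuracy* is the probability of a correct prediction. A learner *learns* a task if its accuracy is at least $0.99$ for every secret. Our lower bounds control the accuracy averaged over a random secret.

As in [1], this model includes transformer training. Suppose $P$ parameters are trained at $O(\log n)$ bits of precision, the optimizer keeps $O(1)$ numbers per parameter, and batch gradients are accumulated one example at a time. Then $M=O(P\log n)$.

**Definition 2 (Tasks).** In each task $\mathcal S$ is a secret $k$-subset of $[n]$ and the input is uniform.

- *Sparse parity.* The input is $b\in\{0,1\}^n$, and the label is $\bigoplus_{j\in\mathcal S}b[j]$.
- *Lookup parity.* This is the task of Section 2, with a secret table $\tau\in\{0,1\}^h$.
- *Vocabulary parity.* The input is $x\in[h]^n$, and the label is $\bigoplus_{j\in\mathcal S}\tau[x_j]$. The secret table has exactly $h/2$ ones.

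With CoT, an example also contains the running XOR of the terms of its label, taken in increasing order of their indices.

Our general bound concerns a secret $\theta=(c,f)$ with two independent random parts. We call $c$ the *core*. It will usually specify the relevant positions. The label of input $x$ is $L_{c,f}(x)\in\{\pm1\}$.

**Definition 3 (Two hardness conditions).** A task is *$(\kappa,\varepsilon)$-incompressible* if every real function $g$ of the input with $\mathbb E|g|\le1$ and $|g|\le2^\kappa$ satisfies
$$
\mathbb E_c\,\max_f\big|\mathbb E_x\,g(x)L_{c,f}(x)\big|\le\varepsilon .
$$
It is *$(\ell,\varepsilon)$-unpredictable* if, for every $c$, every function $F$ of $f$ with $0\le F\le2^\ell$ and $\mathbb EF\le1$ satisfies
$$
\mathbb E_x\big|\mathbb E_f\,F(f)L_{c,f}(x)\big|\le\varepsilon .
$$

The first condition says that a $\kappa$-bit summary of an input, made without knowing the core, is useless for computing the label later. The second says that the core and $\ell$ bits of advice about $f$ do not help to predict a fresh label.

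### 3.2 Exponential Sample Complexity in One Pass without CoT

**Theorem 1 (One Pass Must Memorize).** Suppose a task is $(\kappa,\varepsilon)$-incompressible and $(\ell,\varepsilon)$-unpredictable. Consider a one-pass learner with $T$ examples and $M\le\kappa(\ell-5)/4$ bits, and put
$$
\Delta=5T^3\varepsilon+2T\,2^{-\kappa/2}.
$$
Then its accuracy is at most $1/2+\Delta$. Moreover, the joint law of the core and the final state is within total variation distance $\Delta$ of a product law.

Garg, Raz and Tal [4] also obtain a bound of order $\kappa\ell$. They require small bias when inputs are restricted to a $2^{-\kappa}$ fraction and, *at the same time*, secrets are restricted to a $2^{-\ell}$ fraction.

Lookup parity fails that requirement. Its label becomes constant once we fix $I$, $\mathcal S$, the $k$ relevant bits and one parity of $\tau$. For $h=n$ this costs $O(k\log n)$ bits on each side, so their criterion gives at most $O(nk\log n)$. Theorem 1 gives $\Omega(n^2)$.

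*Proof Sketch.* We compare the real run with a run on random labels. The full proof is in Appendix A.1.

**Phase 1. Few examples are memorized.** Call an example memorized if reading it multiplies the chance of reaching the learner's later state by more than $2^\kappa$. With $M$ bits, only $O(M/\kappa)$ examples can be memorized at a time.

**Phase 2. A hidden core limits what is learned.** Each memorized example at most doubles the likelihood of a secret. By incompressibility, the other examples contribute almost nothing unless their summaries were tailored to the core. While the core stays hidden, the learner therefore holds only $O(M/\kappa)$ bits about the secret.

**Phase 3. Limited knowledge keeps the core hidden.** By unpredictability, the next label looks random to a learner that knows so little, even given the core. So the learner's states remain almost independent of the core.

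Phases 2 and 3 depend on each other. We combine them by considering the first time at which a check fails.

Our first application is the problem studied in [1].

**Theorem 2 (Tradeoff for Sparse Parity).** There is an absolute constant $c_0>0$ with the following property. Let $2\le k\le c_0n$ and $10H\le M\le c_0nH$, and put $\lambda=\min\{nH/M,\ n/k\}$. The least number $T^*$ of examples from which sparse parity can be learned in one pass with $M$ bits satisfies
$$
\lambda^{k/96}\le T^*\le H\lambda^{2k}.
$$

Storing $O(H)$ examples suffices to learn and takes $O(nH)$ bits. For $k=\omega(\log n)$, the memory needed to learn from polynomially many examples is therefore $\Theta(nk\log(n/k))$.

The second application does not use the algebra of parity. Let tokens be independent and identically distributed on an alphabet $\Sigma$. A rule $f:\Sigma^k\to\{\pm1\}$ has *dependence degree at least $s$* if $\mathbb E[f\mid x_D]=0$ whenever $|D|<s$.

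**Theorem 3 (Hard to Learn beyond Parity).** Let $\mathcal F$ be a family of rules of dependence degree at least $s\ge10$. Suppose $\log|\mathcal F|\ge2s$ and $|\mathbb E ff'|\le2^{-s}$ for distinct $f,f'\in\mathcal F$. Apply a uniform rule from $\mathcal F$ to $k$ distinct, uniformly chosen secret positions in a context of $n\ge512k^3/s^2$ tokens. Every one-pass learner with
$$
M\le2^{-13}(s/k)^2\,n\log|\mathcal F|
$$
has accuracy at most $1/2+12T^32^{-s/2}$.

Storing $O(\log|\mathcal F|+k\log n)$ examples always suffices. The memory bound is thus tight up to a constant when $s=\Omega(k)$, $|\Sigma|=O(1)$ and $\log|\mathcal F|\ge k\log n$.

**Corollary 1.** Let $k\ge10$, $n\ge512k$ and $h\ge32k$. Learning vocabulary parity in one pass without CoT requires more than $2^{-17}nh$ bits or $2^{\Omega(k)}$ examples.

### 3.3 Polynomial Sample Complexity with CoT

Vocabulary parity is easy to represent. One attention head, with a score for each position and a value for each word, can average the $k$ relevant table entries. Then $O(k)$ ReLU units map the average to its parity. This uses $O(n+h)$ parameters, far fewer than Corollary 1 demands for learning. CoT closes the gap.

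**Proposition 1 (Easy to Learn with CoT).** With CoT, a one-pass learner with $O(h+k\log n)$ bits learns lookup parity from $O(n+h\log h)$ examples. With the same memory it learns vocabulary parity from $O(n(h+\log n)+h\log h)$ examples.

When $h\ge k\log n$ and $k=\omega(\log(nh))$, CoT therefore saves a factor $\Omega(n)$ in memory. No saving can be of larger order than the length of an example, here $n\log h$, if the hypothesis itself has to be stored.

### 3.4 Polynomial Sample Complexity with One More Pass

**Theorem 4 (Two Passes versus One).** Consider lookup parity without CoT, with $k\ge5$ and $n,h\ge32k$.

(a) Every one-pass learner with $M\le nh/2^{11}$ has accuracy at most $1/2+12T^32^{-k}$.

(b) A two-pass learner with $O(nH+(h+H)k\log h)$ bits learns the task from $O(h+H)$ examples.

For $h=n$, examples and secrets both have $O(n)$ bits, so $O(n^2)$ bits always suffice in one pass. The gap is the largest possible at these sizes, up to the factor $k\log n$.

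Theorem 4 also gives a setting in which more data provably hurts. Let $h=n$ and let $C$ be a large constant. Fix a memory between $Cnk\log n$ and $n^2/2^{11}$, and a budget of $N$ reads with $Cn\le N\le2^{k/4}$. Cycling through $N/2$ examples can succeed. Cycling through $N$ or more examples fails for every algorithm.

**Theorem 5 (Every Pass Counts).** Let $k$ be sufficiently large, $n\ge k^2$ and $1\le q\le k$. There is a task with binary labels, inputs of $O(n^4)$ bits and a fixed input distribution such that:

(a) every $q$-pass learner with $M\le n^2/2^{11}$ and $T\le2^{k/5}$ has accuracy at most $0.6$;

(b) a $(q+1)$-pass learner with $O(nk\log n)$ bits learns it from $O(q^2n)$ examples.

Part (a) also holds if each pass has its own order, chosen independently of the data.

Taking $k$ to be a small power of $n$ gives the statement in the abstract.

*Proof Sketch.* We chain $q$ copies of lookup parity. The examples of each copy are hidden in a long context, at positions determined by the core of the previous copy. Theorem 1 says that one pass over a copy does not reveal its core. Until that core is known, whatever the learner records about the next copy is useless, even in hindsight. Each pass therefore opens only one new copy, and the last copy needs two passes. The full proof is in Appendix A.6.

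## 4 Additional Related Work

**Memory and Samples.** Raz [2] proved the quadratic memory bound for parity conjectured in [11]. Kol, Raz and Tal [3] treated sparse parity. Garg, Raz and Tal [4] showed that it needs $\Omega(nk)$ bits or $2^{\Omega(k)}$ examples. The recent noisy version [8] has the same dependence on $n$ and $k$. Multi-pass lower bounds appear in [5, 6, 7]. Brown, Bun and Smith [9] prove bounds of the form input length times hypothesis length for natural tasks, but these weaken as the number of examples grows.

**Repeated Data.** Reusing examples provably speeds up particular gradient methods [13, 14]. Those results do not limit other one-pass algorithms. We know of no earlier task with a polynomial memory gap between $q$ and $q+1$ passes that survives superpolynomially many independent examples.

**Chain-of-Thought.** Intermediate supervision makes parity learnable by recurrent networks [15] and by transformers [1, 16]. Transformers also provably learn state tracking from CoT [17]. We take from [1] the idea of treating transformer training as a memory-bounded computation.

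**Techniques.** Several ingredients have predecessors.

- Counting the examples that a state makes unusually likely is related to the high-probability edges of [5, 6].
- Comparing likelihoods on intervals with a random-label run, and stopping at the first failed check, appears in [7].
- The passage from limited knowledge to indistinguishability is a hybrid argument of the kind used in [10].
- Hypercontractivity was used to bound short summaries of sparse parities in [19].
- Theorem 5 uses a bounded-storage cipher in the style of [12], round elimination as in pointer chasing [20], and a transcript simulation related to [11].

The new steps are the mutual induction between the hidden core and the bounded likelihood, and the separations that follow from it.

## 5 Conclusion and Future Works

On the tasks studied here, one pass without CoT requires either exponentially many examples or about enough memory to hold a training set. CoT removes this requirement by revealing which tokens matter. An extra epoch can remove it by letting the learner decide what to keep after it has seen the rest of the data.

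Theorem 4 shows that Theorem 1 cannot extend to two passes in general. It remains open whether Theorems 2 and 3 do. It is also open whether gradient training of a transformer can exploit a second epoch on lookup parity.

## Appendix A: Omitted Proofs

Lemmas 4–6 are Fourier estimates, collected in A.7. In the applications we use that, for $\ell\ge10$, the condition $M\le\kappa\ell/8$ implies the memory condition of Theorem 1.

### A.1 Proof of Theorem 1

Fix the coins. We will compare the law of the core and final state with a product law whose first factor is the prior of the core, so both conclusions survive averaging over the coins. Discard inputs of probability zero. Assume $2T\le2^{\kappa/2}$, since otherwise $\Delta\ge1$.

Put $J=\lceil2M/\kappa\rceil$. Then
$$
(e2^J)^2\le2^{2J+3}\le2^{4M/\kappa+5}\le2^\ell. \tag{1}
$$

Write $z_i=(x_i,y_i)$ for the examples and $V_i=\delta_i(V_{i-1},z_i)$ for the states. We use three laws.

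- $P_\theta$ is the law of the run given the secret $\theta$.
- $P$ is the joint law of the secret and the run.
- $Q$ is the law in which labels are independent uniform signs, so the run is independent of the secret.

One example under $P_\theta$ has density $1+yL_\theta(x)\le2$ with respect to $Q$.

Let $\pi_{i,t}(u,v)$ be the $Q$-probability that the program, started in state $u$ at time $i$, is in state $v$ at time $t$. For a tuple $(i,u,t,v)$ with $1\le i\le t$ and $\pi_{i-1,t}(u,v)>0$, define
$$
G(z)=\frac{\pi_{i,t}(\delta_i(u,z),v)}{\pi_{i-1,t}(u,v)},\qquad
G^{\rm lo}=G\,\mathbf 1[G\le2^\kappa],\qquad
g(x)=\mathbb E_{y\in\{\pm1\}}\,y\,G^{\rm lo}(x,y).
$$
Then $\mathbb E_QG=1$, $\mathbb E|g|\le1$ and $|g|\le2^\kappa$.

The tuple *memorizes* $z$ if $G(z)>2^\kappa$. It *exposes* $c$ if $\max_f|\mathbb E_x\,g(x)L_{c,f}(x)|>1/T$. A tuple with $\pi_{i-1,t}(u,v)=0$ memorizes and exposes nothing. For each fixed tuple, Markov's inequality and incompressibility give
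$$
P_\theta(z\text{ is memorized})\le2^{1-\kappa},\qquad
\Pr_c(c\text{ is exposed})\le T\varepsilon. \tag{2}
$$

For $0\le r\le t$, let $\mathcal G_{r,t}$ be the event that both of the following hold:

(i) the tuple $(i,V_{i-1},t,V_t)$ memorizes $z_i$ for at most $J$ indices $i\in(r,t]$;

(ii) it exposes $c$ for no index $i\in(r,t]$.

This event is determined by $c$, $V_r$ and $z_{r+1},\dots,z_t$, and $\mathcal G_{0,t}\subseteq\mathcal G_{r,t}$. Let $\mathcal E_t=\bigcap_{1\le t'\le t}\mathcal G_{0,t'}$, which is the sure event for $t\le0$.

**Lemma 1 (Few examples are memorized).** For each $t$ and $\theta$, condition (i) of $\mathcal G_{0,t}$ fails with $P_\theta$-probability at most $2^{-\kappa/2}$.

*Proof.* Fix $v$. Given the past, $(i,V_{i-1},t,v)$ memorizes $z_i$ with probability at most $2^{1-\kappa}$. The probability that this happens for at least $J+1$ indices is at most
$$
(2T\,2^{-\kappa})^{J+1}\le2^{-\kappa(J+1)/2}\le2^{-M-\kappa/2}.
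$$
Sum over the $2^M$ states $v$. ∎

**Lemma 2 (Bounded likelihood).** For every $\theta$, $r\le t$, $u$ and $v$, the program started in $u$ at time $r$ satisfies
$$
P_\theta(V_t=v,\ \mathcal G_{r,t})\le e2^J\,\pi_{r,t}(u,v).
$$

*Proof.* Fix $v$, and consider the tuples $(i',V_{i'-1},t,v)$ with $r<i'\le i$. Let $N_i$ count those that memorize their example. Let $I_i$ be the indicator that none exposes $c$. Put
$$
Y_i=\pi_{i,t}(V_i,v)\,2^{-N_i}I_i .
$$
The indicator $I_i$ is determined before $z_i$ is read. If $I_i=0$ or $\pi_{i-1,t}(V_{i-1},v)=0$, then $Y_i=0$. Otherwise,
$$
\begin{aligned}
\frac{\mathbb E_{P_\theta}[Y_i\mid\text{past}]}{Y_{i-1}}
&=\mathbb E_Q\Big[(1+yL_\theta(x))\Big(G^{\rm lo}+\tfrac12(G-G^{\rm lo})\Big)\Big]\\
&\le\mathbb E_QG^{\rm lo}+\mathbb E_x\,g(x)L_\theta(x)+\mathbb E_Q(G-G^{\rm lo})\ \le\ 1+\frac1T .
\end{aligned}
$$
Hence $\mathbb EY_t\le eY_r=e\,\pi_{r,t}(u,v)$. On the event in the lemma, $Y_t\ge2^{-J}$. ∎

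**Lemma 3 (The core stays hidden).** For $0\le r<t\le T$ and every function $\varphi$ with values in $[0,1]$,
$$
\mathbb E_P\big[\varphi(c,V_r,V_t)\,\mathbf 1_{\mathcal E_{t-1}}\big]\le\mathbb E_Q\,\varphi(c,V_r,V_t)+2t\varepsilon .
$$

*Proof.* Let $W_i=(V_{\min(i,r)},V_i)$. This pair is a function of $W_{i-1}$ and $z_i$, which we write as $W_i=W_{i-1}\cdot z_i$. For $w$ with $Q(W_i=w)>0$, define
$$
F_{i,c,w}(f)=\frac{P_{c,f}(W_i=w,\ \mathcal E_i)}{Q(W_i=w)} .
$$
Other values of $w$ also have probability zero under $P$.

For $i\le r$, Lemma 2 gives $F_{i,c,w}\le e2^J$. For $i>r$ we have $\mathcal E_i\subseteq\mathcal G_{0,r}\cap\mathcal G_{r,i}$. The examples in $(0,r]$ and $(r,i]$ are independent given the secret, so two applications of Lemma 2 give $F_{i,c,w}\le(e2^J)^2$. By (1), $F_{i,c,w}\le2^\ell$ in both cases.

Apply unpredictability to $F_{i,c,w}/\max\{1,\mathbb E_fF_{i,c,w}\}$ and average. This gives
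$$
\mathbb E_c\sum_wQ(W_i=w)\,\mathbb E_x\big|\mathbb E_f\,F_{i,c,w}(f)L_{c,f}(x)\big|
\le\varepsilon\,\big(1+P(\mathcal E_i)\big)\le2\varepsilon. \tag{3}
$$

Let $\varphi_i(c,w)$ be the expectation of $\varphi(c,W_t)$ when the run continues from $W_i=w$ under $Q$. Put
$$
A_i=\mathbb E_P\big[\varphi_i(c,W_i)\,\mathbf 1_{\mathcal E_{i-1}}\big].
$$
Then $A_0=\mathbb E_Q\varphi$, and $A_t$ is the left side of the lemma. Given the secret, $z_i$ is independent of $W_{i-1}$ and $\mathcal E_{i-1}$. Therefore
$$
A_i=\mathbb E_c\sum_wQ(W_{i-1}=w)\,\mathbb E_f\Big[F_{i-1,c,w}(f)\ \mathbb E_{z\sim Q}\big[(1+yL_{c,f}(x))\,\varphi_i(c,w\cdot z)\big]\Big].
$$
The term $1$ contributes $\mathbb E_P[\varphi_{i-1}(c,W_{i-1})\mathbf 1_{\mathcal E_{i-1}}]\le A_{i-1}$. Since $\varphi_i$ does not depend on $f$, the term $yL_{c,f}(x)$ contributes at most $2\varepsilon$ by (3). Thus $A_i\le A_{i-1}+2\varepsilon$. ∎

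**Final proof.** Apply Lemma 3 with $r=i-1$ to the indicator that $(i,V_{i-1},t,V_t)$ exposes $c$. By (2), its expectation under $Q$ is at most $T\varepsilon$. So this exposure and $\mathcal E_{t-1}$ occur together with probability at most $3T\varepsilon$. Summing over the first time $t$ at which a check fails and over $i\le t$, and using Lemma 1, gives
$$
P(\text{not }\mathcal E_T)\le3T^3\varepsilon+T2^{-\kappa/2}. \tag{4}
$$

Let $\hat y$ be the predictor. By (3) with $r=0$ and $i=T$,
$$
\mathbb E\big[\hat y(V_T,x)L_\theta(x)\mathbf 1_{\mathcal E_T}\big]\le2\varepsilon .
$$
Together with (4), this bounds the accuracy by $1/2+\Delta$.

Finally, Lemma 3 and (4) give $\mathbb E_P\varphi(c,V_T)\le\mathbb E_Q\varphi(c,V_T)+\Delta$ for every $\varphi$ with values in $[0,1]$. Under $Q$ the core and the state are independent. ∎

### A.2 Proof of Theorem 2

Put $R=n/k$. Since $R\ge\lambda\ge1/c_0$, we may assume that both exceed any fixed constant.

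**Lower bound.** Let $c$ be a uniform $\lfloor k/2\rfloor$-subset of the first $\lfloor n/2\rfloor$ positions. Let $f$ be a uniform $\lceil k/2\rceil$-subset of the others. The secret set is $c\cup f$.

There are at least $(R/2)^{k/2}\ge R^{k/3}$ choices of $f$, and their parities are orthonormal. Take $\ell=(k/6)\log R\ge10$. For $F$ as in Definition 3,
$$
\mathbb E_x\big(\mathbb E_f\,F(f)L_{c,f}(x)\big)^2\le2^\ell R^{-k/3}=R^{-k/6}.
$$
So the task is $(\ell,\lambda^{-k/12})$-unpredictable.

Take $\kappa=96n/\sqrt\lambda$. Then $\kappa\ge96k\sqrt\lambda\ge k\log\lambda$. Since $\lfloor n/2\rfloor\ge n/3$ and $\lfloor k/2\rfloor\ge k/3$, Lemma 5 gives incompressibility with error
$$
2(1152/\sqrt\lambda)^{k/6}\le2\lambda^{-k/24}.
$$

We have $H\le k\log(eR)\le12\ell$, so $\kappa\ell/8\ge nH/\sqrt\lambda\ge M$. Theorem 1 bounds the accuracy by $1/2+12T^3\lambda^{-k/24}$. This is below $0.99$ for $T\le\lambda^{k/96}$.

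**Upper bound.** Let $m=\max\{k,\lfloor M/(10H)\rfloor\}$ and $d=\lceil H\rceil+10$. Then $n/m\le20\lambda$.

The learner works in rounds. In each round its coins choose $m$ positions, and it reads $d$ examples. If some $k$-subset of these positions fits all $d$ labels, it stores that subset and stops.

When $m=k$, this test needs one bit. Otherwise the learner stores the examples restricted to the chosen positions, using $(m+1)d\le4mH\le0.4M$ bits. Its output takes $\lceil H\rceil+1$ further bits.

A round covers $\mathcal S$ with probability $p=\binom mk/\binom nk\ge(m/en)^k$. Run $\lceil6/p\rceil\le7/p$ rounds. All of them miss with probability at most $e^{-6}$. A wrong subset is accepted with probability at most $(7/p)\binom mk2^{-d}\le7/1024$. These sum to less than $0.01$. The number of examples is at most $14H(20e\lambda)^k\le H\lambda^{2k}$. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

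Let the core be the tuple of positions. Take $\kappa=n(s/k)^2/512$, so that $\kappa\ge k\ge s$. By Lemma 6 the task is incompressible with error at most
$$
2\sum_{d=s}^k\binom kd\Big(\frac{16\kappa}{n}\Big)^{d/2}
\le2\sum_{d\ge s}\Big(\frac{4e}{\sqrt{512}}\Big)^d\le4\cdot2^{-s}.
$$

Take $\ell=\log|\mathcal F|-s\ge\frac12\log|\mathcal F|\ge10$. For $F$ as in Definition 3,
$$
\mathbb E_x\big(\mathbb E_f\,F(f)f(x)\big)^2
=\mathbb E_{f,f'}\big[F(f)F(f')\,\mathbb E_x f(x)f'(x)\big]
\le2^{-s}+\frac{2^\ell}{|\mathcal F|}=2\cdot2^{-s}.
$$
Both conditions hold with $\varepsilon=2\cdot2^{-s/2}$, and $M\le\kappa\ell/8$. Theorem 1 now gives Theorem 3.

For the corollary, write tables as balanced sign vectors. The rule $\prod_{j=1}^k\tau[x_j]$ has dependence degree $k$. The rules of two tables have correlation $(\langle\tau,\tau'\rangle/h)^k$.

For fixed $\tau$ and uniform balanced $\tau'$, the inner product is twice a sum of $h/2$ signs drawn without replacement. Hoeffding's inequality gives
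$$
\Pr\big(|\langle\tau,\tau'\rangle|>h/2\big)\le2e^{-h/16}.
$$
Greedy selection therefore yields at least $e^{h/16}/2\ge2^{h/16}$ rules whose pairwise correlations are at most $2^{-k}$ in absolute value. Apply Theorem 3 to this family with $s=k$. ∎

### A.4 Proof of Proposition 1

The XOR of two consecutive CoT tokens reveals one term of the label.

*Lookup parity.* The table entries can be read directly, and $O(h\log h)$ examples reveal all of them with probability $0.999$.

For each of the $k$ secret positions, keep a pointer that starts at position 1. Advance it whenever the bit under it differs from the corresponding term. It never passes the correct position, and at a wrong position it advances with probability $1/2$. By a Chernoff bound, all pointers are correct after $O(n)$ examples with probability $0.999$.

*Vocabulary parity.* Test the candidates for the first secret position in turn. For each candidate, read $h+d$ examples, where $d=\lceil\log n\rceil+10$. Record a partial table that maps the word at the candidate position to the first term, and reject the candidate on a contradiction.

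The correct candidate is never rejected. For a wrong one, the first term is a uniform bit independent of the word. At least $d$ of the examples repeat a word, so it survives with probability at most $2^{-d}$.

Once the first position is known, fill in the table from $O(h\log h)$ examples. Find the other positions with pointers as above, comparing $\tau[x_j]$ with the corresponding term.

Both learners store one table and $k$ pointers, and fail with probability less than $0.01$. ∎

### A.5 Proof of Theorem 4

**(a)** Let $c=\mathcal S$ and $f=\tau$ be uniform. Take $\kappa=n/16\ge2k$ and $\ell=h/16\ge2k$.

Lemma 5 gives $(\kappa,2\cdot2^{-k})$-incompressibility. Since $|\mathbb E_\tau F(\tau)L_{\mathcal S,\tau}(b,I)|=|\hat F(I)|$, Lemma 4 gives $(\ell,2^{-k})$-unpredictability. As $\kappa\ell/8=nh/2^{11}$, both conclusions of Theorem 1 hold with
$$
\Delta\le12T^32^{-k}. \tag{5}
$$

**(b)** Let $d=2\lceil H\rceil$ and $m=h+d$, and use $m+200h$ examples. Over $\mathbb F_2$, the labels of the first $m$ examples are
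$$
y=B\mathbf 1_{\mathcal S}+A\tau,
$$
where $B$ has the rows $b$ and $A$ has the rows $\mathbf 1_I$.

In the first pass, store $A$ in $O(mk\log h)$ bits. Its left kernel has dimension at least $d$. So at least $d$ indices occur as the last nonzero coordinate of a kernel vector. For each of the first $d$ such indices, take the lexicographically first kernel vector that ends there. These vectors form a $d\times m$ matrix $Z$ of rank $d$ with $ZA=0$. We do not store $Z$: any entry can be recomputed from $A$ by enumeration, in $O(m)$ bits of workspace.

In the second pass, accumulate $ZB$ and $Zy$ in $d(n+1)$ bits. They satisfy $Zy=ZB\mathbf 1_{\mathcal S}$. Since $B$ is uniform and independent of $A$, the matrix $ZB$ is uniform. The probability that another $k$-set solves these equations is at most $2^{H-d}\le2^{-H}$. Find the solution by enumeration. Our model charges for memory and examples but not for this running time.

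On the last $200h$ examples of the second pass, subtract the contribution of $\mathcal S$. Keep a maximal linearly independent set of the resulting equations in $\tau$, and output a table that satisfies them.

If $\mathcal S$ is correct, the prediction is correct whenever the test vector $\mathbf 1_I$ lies in the span of these equations. Among $200h+1$ vectors in $\mathbb F_2^h$, at most $h$ lie outside the span of the others. By exchangeability, the total error is at most $1/200+2^{-H}<0.01$. ∎

*Remark.* The learner also works when the second pass is uniformly reshuffled, provided examples carry their indices. Use a dataset of size $Cmh$ for a large constant $C$. With probability $0.999$, at least $200h$ examples then arrive after the last of the $m$ stored ones.

### A.6 Proof of Theorem 5

**The task.** Use lookup parity with $h=n$. Identify its input set $\mathcal X$ with a cyclic group, and let $\Gamma=\mathcal X\times\mathbb Z_2$.

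Put $n'=n^3$ and $k'=\lfloor k/6\rfloor$. Since $\binom nk\ge n^{k/2}\ge\binom{n'}{k'}$, there is a map $K$ from $k$-subsets of $[n]$ to $k'$-subsets of $[n']$ that takes each value with probability at most $2/\binom{n'}{k'}$ on a uniform argument. For example, reduce the rank of the subset modulo $\binom{n'}{k'}$.

The secret consists of $q$ independent uniform lookup secrets $\theta_i=(c_i,\tau_i)$. Let $c_0$ be a fixed public $k$-set.

An input consists of a level $i\in[q]$ and a uniform $R\in\Gamma^{n'}$. With probability $0.9$ the level is $q$, and otherwise it is uniform. Write
$$
(x,\beta)=\sum_{j\in K(c_{i-1})}R_j .
$$
The label $Y$ is the XOR of $\beta$ and the lookup label of $x$ under $\theta_i$.

Define
$$
\operatorname{Dec}_c(R,Y)=\sum_{j\in K(c)}R_j+(0,Y).
$$
We call $z=\operatorname{Dec}_{c_{i-1}}(R,Y)$ the *plaintext* of a level-$i$ example. It is a labelled lookup example for $\theta_i$, so its density with respect to the uniform law on $\Gamma$ is at most 2. Given the secrets and $z$, the pair $(R,Y)$ is uniform on $\operatorname{Dec}_{c_{i-1}}^{-1}(z)$.

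**Upper bound.** Split the list into $q$ consecutive segments of $Cqn$ examples. Each level has probability at least $0.1/q$. So, except with probability $e^{-\Omega(n)}$, segment $i$ contains the $O(n)$ level-$i$ examples that Theorem 4(b) needs.

In pass $i\le q$, run the first pass of that algorithm on the level-$i$ plaintexts of segment $i$. In pass $i+1$, run its second pass there. This produces $c_i$ before segment $i+1$ is reached, in time to decode the next level.

The memory is $O(nk\log n+qn)=O(nk\log n)$. The error is at most $1/200+q2^{-H}+qe^{-\Omega(n)}<0.01$.

**Lower bound.** Fix the learner's coins, the order of each pass and the levels of all examples. Put $\Delta=12T^32^{-k}$.

*Step 1: large sets hide the plaintext.* For a nonempty set $\mathcal R$ of pairs $(R,Y)$, let $\xi_c(\mathcal R)$ be the total variation distance from uniform of $\operatorname{Dec}_c$ applied to a uniform element of $\mathcal R$. Let $\kappa'=q(M+k)$. We claim that
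$$
\mathcal R\text{ has density at least }2^{-\kappa'}\quad\Longrightarrow\quad\mathbb E_c\,\xi_c(\mathcal R)\le2^{-k}. \tag{6}
$$

Let $g$ be the density of the uniform law on $\mathcal R$, and put $g_Y(R)=g(R,Y)/2$. Then $\mathbb Eg_Y\le1$ and $g_Y\le2^{\kappa'}$. For $E\subseteq\Gamma$, put $\psi_E=\mathbf 1_E-|E|/|\Gamma|$. We have
$$
\xi_c(\mathcal R)=\max_E\Big|\sum_{Y\in\mathbb Z_2}\mathbb E_R\,g_Y(R)\,\psi_E(\operatorname{Dec}_c(R,Y))\Big| .
$$
For fixed $Y$, the last factor depends only on the coordinates in $K(c)$. It has mean zero given any proper subset of them. Apply Lemma 6 with both $s$ and $k$ equal to $k'$. Allowing a factor 2 for $Y$ and a factor 2 for the map $K$, we obtain
$$
\mathbb E_c\,\xi_c(\mathcal R)\le8(16\kappa'/n')^{k'/2}\le8n^{-k'/4}\le2^{-k}
$$
for sufficiently large $k$. This proves (6).

*Step 2: two ways to generate the states.* First draw all secrets and plaintexts. For each example $t$, maintain the set $\mathcal R_t$ of pairs $(R,Y)$ consistent with the transitions made on that example so far. Initially it contains all pairs. At each read, draw a pair, apply the learner's transition to it, update $\mathcal R_t$, and discard the pair.

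In the *real process*, the pair for a level-$i$ example is uniform on $\mathcal R_t\cap\operatorname{Dec}_{c_{i-1}}^{-1}(z_t)$. By convention, use $\mathcal R_t$ if this intersection is empty. This process has the law of the actual run. Indeed, the examples are independent and uniform on their fibres given the secrets and plaintexts, and a history of states restricts them to the product set $\prod_t\mathcal R_t$.

The *ideal process* differs in one respect. In pass $p$, for an example of level $i>p$, the pair is uniform on $\mathcal R_t$.

*Step 3: each ideal pass is a one-pass learner.* Let $\omega$ consist of the secrets and plaintexts of levels below $p$, together with all states before pass $p$. In the ideal process, $\omega$ is independent of $\theta_p$ and of the level-$p$ plaintexts.

During pass $p$, each example is read once, and $\omega$ determines its set $\mathcal R_t$ at that read. Given $\omega$, pass $p$ is therefore a randomized one-pass learner with $M$ bits on the level-$p$ plaintexts. Reads of the other levels are absorbed into its random transitions.

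By Theorem 1 and (5), two conclusions hold for every $\omega$.

- At any fixed step of pass $p$, the joint law of $c_p$ and the current state is within $2\Delta$ of the product of its marginals.
- The final state of pass $q$ predicts a level-$q$ label with accuracy at most $1/2+\Delta$.

For the second conclusion, convert the predictor into a lookup predictor. Given $x$, use $c_{q-1}$ to draw $R$ uniformly among the contexts that encode $x$, and XOR the prediction with $\beta$.

*Step 4: the two processes are close.* By a step-by-step coupling, their total variation distance is at most the sum over all reads of the expected distance between the two laws of the next state. We take this expectation in the ideal process. Only reads with $i>p$ contribute.

Consider such a read, and fix the secrets and the history. Let $(V',z')$ be the next state and the decoding of a uniform element of $\mathcal R_t$. Let $\mathcal R_t'$ be the updated set. The distance between the law of $(V',z')$ and the product of the law of $V'$ with the uniform law equals $\mathbb E_{V'}\xi_{c_{i-1}}(\mathcal R_t')$. This also bounds the distance of $z'$ from uniform.

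By the triangle inequality, for a uniform plaintext the two laws of the next state differ on average by at most twice that quantity. The actual plaintext has not yet been used and has density at most 2. So this read contributes at most
$$
4\,\mathbb E\,\xi_{c_{i-1}}(\mathcal R_t').
$$

If $i-1>p$, then $c_{i-1}$ is independent of $\mathcal R_t'$. If $i-1=p$, then $\mathcal R_t'$ is generated from $\omega$, the current state and fresh randomness. By Step 3, we may then replace $c_{i-1}$ with an independent uniform set, at a cost of $2\Delta$.

Every read of this example so far drew uniformly from $\mathcal R_t$. Each read splits that set into at most $2^M$ parts, so it shrinks the set by a factor above $2^{M+k}$ with probability at most $2^{-k}$. Hence $\mathcal R_t'$ has density at least $2^{-\kappa'}$, except with probability $q2^{-k}$.

By (6), the distance between the two processes, including their secrets, is at most
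$$
4qT\big(2\Delta+(q+1)2^{-k}\big)=O(k^22^{-k/5}).
$$
The ideal accuracy is at most $0.1+0.9(1/2+\Delta)$. For sufficiently large $k$, the real accuracy is therefore at most $0.6$. No step compared the orders of different passes. ∎

### A.7 Technical Lemmas

For $g:\{0,1\}^n\to\mathbb R$, write $\hat g(D)=\mathbb E_b\,g(b)(-1)^{\sum_{j\in D}b[j]}$. We use the hypercontractive inequality [18, Chapter 9]: for $0\le\rho\le1$,
$$
\sum_D\rho^{|D|}\hat g(D)^2\le\|g\|_{1+\rho}^2 .
$$

**Lemma 4 (Level-$d$ inequality).** Let $1\le d\le\min\{\kappa,n\}$ and $|g|\le2^\kappa$. For a uniform $d$-subset $D$,
$$
\mathbb E_D|\hat g(D)|\le(4\kappa/n)^{d/2}\max\{1,\mathbb E|g|\}.
$$

*Proof.* After dividing by the last factor, assume $\mathbb E|g|\le1$. Then $\mathbb E|g|^{1+\rho}\le2^{\kappa\rho}$. Taking $\rho=d/\kappa$ gives $\sum_{|D|=d}\hat g(D)^2\le(4\kappa/d)^d$. Divide by $\binom nd\ge(n/d)^d$ and apply Cauchy–Schwarz. ∎

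**Lemma 5.** Suppose the input is $(b,x')$, where $b$ is uniform on $\{0,1\}^n$ and independent of $x'$. Suppose the core is a uniform $d$-subset of $[n]$, and the label is its parity on $b$ times a sign depending only on $(x',f)$. Then the task is $(\kappa,\,2(4\kappa/n)^{d/2})$-incompressible for every $\kappa\ge d$.

*Proof.* Write $g_{x'}=g(\cdot,x')$. Then $\max_f|\mathbb E\,gL_{c,f}|\le\mathbb E_{x'}|\hat g_{x'}(c)|$. Apply Lemma 4 to each $g_{x'}$, and use $\mathbb E_{x'}\max\{1,\mathbb E|g_{x'}|\}\le2$. ∎

**Lemma 6 (Arbitrary alphabets).** Let $x\in\Sigma^n$ have independent, identically distributed coordinates. Suppose $\mathbb E|g|\le1$, $|g|\le2^\kappa$ and $1\le s\le k\le\min\{\kappa,n\}$. For a $k$-set $K$, let $\gamma(K)$ be the supremum of $|\mathbb E\,g\psi|$ over functions $\psi(x_K)\in[-1,1]$ satisfying $\mathbb E[\psi\mid x_D]=0$ for all $|D|<s$. Then, for uniform $K$,
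$$
\mathbb E_K\,\gamma(K)\le2\sum_{d=s}^k\binom kd(16\kappa/n)^{d/2}.
$$

*Proof.* Define
$$
g^{=D}=\sum_{E\subseteq D}(-1)^{|D\setminus E|}\,\mathbb E[g\mid x_E].
$$
By Möbius inversion, $\mathbb E[g\mid x_K]=\sum_{D\subseteq K}g^{=D}$. The terms with $|D|<s$ are uncorrelated with $\psi$, so
$$
\gamma(K)\le\sum_{D\subseteq K,\ |D|\ge s}\mathbb E|g^{=D}| .
$$

Let $x'$ be an independent copy of $x$. For $b\in\{0,1\}^n$, let $g_{x,x'}(b)$ be the value of $g$ at the point whose $j$-th coordinate is $x_j$ if $b[j]=0$ and $x_j'$ otherwise. Expanding the Fourier coefficient gives
$$
g^{=D}(x_D)=2^{|D|}\,\mathbb E\big[\hat g_{x,x'}(D)\,\big|\,x_D\big].
$$
Also $\mathbb E_{x,x',b}|g_{x,x'}(b)|\le1$. By Lemma 4, a uniform $d$-set $D$ therefore satisfies
$$
\mathbb E_D\,\mathbb E|g^{=D}|\le2^d\cdot2(4\kappa/n)^{d/2}=2(16\kappa/n)^{d/2}.
$$
A uniform $d$-subset of a uniform $K$ is a uniform $d$-subset of $[n]$. Summing over $d$ completes the proof. ∎
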